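# How Much Can Re-Placement of Virtual Network Functions Save? Tight Bounds for Static Service Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online controllers for service chaining repeatedly change which virtual network function (VNF) each virtual machine (VM) runs. This paper determines the largest factor by which such re-placement can lower the time-average cost. We use the model of Chen et al., in which a VM runs one VNF at a time, costs are quadratic, and a service crosses a link between consecutive VNFs. We assume that all VMs share one price distribution, that all links share another, that rate caps do not bind, and that every chain uses all $K$ VNFs. For one chain on connected $d$-regular platforms with at least $K$ VMs, the worst-case factor is $\Theta(\min\{d,(1+\log_dK)^2\})$. Its maximum over $d$ is $\Theta((\log K/\log\log K)^2)$. One static placement, computed from the topology alone, meets this bound for all arrival rates and price levels. For $3\le d\le K/1000$, the factor becomes $\Theta(d)$ if $d$ is only a bound on the degrees, $\Theta(K^2)$ if there are two or more chains, and $\Theta(dK^2)$ if both changes are made.

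## I. Introduction

A network service is a sequence of VNFs that must be executed in order. Since a VNF is software, an operator can replace the one installed at a VM while the platform is running. A VM can then be shared over time among the stages of a chain, which spreads traffic over more links. Each installation, however, interrupts service.

Chen et al. [1] optimize placement, processing and routing jointly by a stochastic dual gradient method, and limit interruptions by re-placing VNFs only every $T_\Delta$ slots. Feng et al. [2] give related controllers for cloud networks. Wang et al. [3] show that finite reconfiguration delays and costs leave the minimum average cost unchanged. All of these works compare against an optimum that may keep reconfiguring forever.

Static placement has mostly been studied for known demands. Cohen et al. [4] obtain bicriteria approximations without ordering constraints. Rost and Schmid [5] round linear programs for chain embedding, with some capacity violation. Bansal et al. [6] approximate the minimum-congestion mapping of tree workloads, with a ratio and a running time that grow with the depth of the tree. These results leave open a basic question about [1]: *how much is lost if the VNFs are installed once and never moved?* We know of no earlier bound on this loss.

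This paper answers the question up to constant factors, under the assumptions of Section II. Table I lists the results. The main one concerns a single chain on a regular platform, such as a torus, a hypercube or a random regular graph. The loss is bounded when the degree is constant, and again when the degree is at least a fixed power of $K$. It peaks in between, at order $(\log K/\log\log K)^2$.

**Table I.** Worst-case ratio of the best static cost to the best cost with re-placement. The upper bounds hold for all $d\ge3$. The lower bounds marked † require $d\le K/1000$.

| Platform | One chain | Two or more chains |
|---|---|---|
| $d$-regular | $\Theta(\min\{d,(1+\log_dK)^2\})$ | $\Theta(K^2)$ † |
| Degrees at most $d$ | $\Theta(d)$ † | $\Theta(dK^2)$ † |

A second finding is that knowledge of the traffic does not improve these orders. Every upper bound is achieved by a placement that depends only on the graph and on $K$, and none grows with the number of VMs. Every lower bound holds even for placements tailored to the arrivals and prices.

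Our methods draw on work in other areas. Bounding a traffic-oblivious scheme by an operator norm comes from oblivious routing [7]. The size bounds for edge fault-tolerant spanners in [8] imply that dense graphs contain two vertices joined by many short edge-disjoint paths. Those bounds depend on the number of vertices and lose factors of the path length, so we prove a sharper local statement. It uses the entropy increments of a random walk, an idea from the study of harmonic functions [9], [10].

Section II gives the model. Sections III and IV construct placements for general and regular platforms, respectively. Section V proves the lower bounds, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

The platform is a simple connected graph $G=(\mathcal N,\mathcal E)$ on $N$ VMs, where $N\ge K\ge2$. Each edge provides two directed links. A service type, or *chain*, is a permutation of the $K$ VNFs. When there is one chain, we number the VNFs so that it is $1,\dots,K$.

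The operation follows [1]. Each VM has an input queue and an output queue for every type and stage. Input queues may be forwarded to a neighbor, or processed if the required VNF is installed. A processed service enters an output queue, which can only be forwarded to a neighbor's input queue. After its last VNF, a service leaves the platform wherever it is.

In each slot, each processor and each link serves one queue. Every queue evolves as
$$Z(t+1)=\max\{Z(t)-\text{outgoing rates},0\}+\text{incoming rates}.$$
Rate $p$ at VM $n$ costs $\alpha_n^tp^2$, and rate $x$ on link $e$ costs $\beta_e^tx^2$. A policy is *stable* if its time-average expected backlog is finite.

New services start at the first VNF of their chain and may arrive at any VM. Arrivals are bounded, and their mean rates are arbitrary but not all zero. The vector of arrivals and prices is i.i.d. over slots, and prices lie in a compact subset of $(0,\infty)$. We make two further assumptions.

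* All VMs have the same price distribution, and so do all links, as in the experiments of [1]. Write $a=1/\mathbb E[1/\alpha_n^t]$ and $b=1/\mathbb E[1/\beta_e^t]$.
* Rate caps do not bind, so a policy may use any bounded rates.

Let $\Phi^*$ be the infimum of the time-average expected cost over stable policies that re-place every $T_\Delta$ slots. A *static placement* is a coloring $c:\mathcal N\to\{1,\dots,K\}$. Let $\Phi(c)$ be the same infimum over policies that keep $c$ forever. We study the ratio
$$\Gamma=\min_c\Phi(c)/\Phi^*\ \ge1 .$$

A *route* is a walk with $K$ distinct marked positions, at which the VNFs are executed in order. The last position is marked. A *plan* distributes the mean arrivals of each type at each VM over routes starting there. It induces processing loads $p$ on VMs and loads $x$ on directed links. A plan *respects* $c$ if every marked VM has the color executed there.

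Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Lemma 1.** *For every finite $T_\Delta$, $\Phi^*$ is the minimum of $a\|p\|^2+b\|x\|^2$ over all plans. Likewise, $\Phi(c)$ is the minimum over plans that respect $c$.*

*Proof.* This is the usual stationary-policy argument [11]. Under a stable policy, the time-average mean rates converge along a subsequence to a flow in which the outflow of each queue is at least its inflow, arrivals included. Path decomposition extracts a plan with no larger loads. Cauchy–Schwarz gives $\mathbb E[\alpha p^2]\ge a(\mathbb Ep)^2$ in every slot, and similarly for links. Convexity then gives the lower bound.

Conversely, take a plan and add a flow of size $\zeta>0$ from every queue to the exit. Every $T_\Delta$ slots, VM $n$ draws a queue with probability proportional to its processing flow and installs the corresponding VNF. It then serves that queue at rate $ap_n/\alpha_n^t$. Its mean rate is $p_n$ and its mean cost is $ap_n^2$. Links act in the same way. The rates are bounded and i.i.d. over frames, and every queue has mean net input $-\zeta$, so the policy is stable. Let $\zeta\to0$.

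For a coloring that uses every color, both arguments apply to flows that respect it. For any other coloring, both sides are infinite. ∎

## III. Static Placement on General Platforms

### A. A criterion that does not involve the traffic

A *trip* is a probability distribution on walks from a given VM, with finite expected length. Its *load* is the vector of expected numbers of traversals of the edges.

A nonnegative matrix $A\in\mathbb R^{\mathcal E\times\mathcal N}$ is a *service matrix* for $c$ if the following holds. For every VM $n$ and every chain, some trip from $n$ always meets the colors of that chain in order, and its load is at most column $n$ of $A$.

Call the largest column sum of a nonnegative matrix its *length*, and the largest row sum its *congestion*. The Schur test states that
$$\|A\|^2\le\text{length}\times\text{congestion}.\tag{1}$$

**Lemma 2.** *If all degrees are at most $d$ and $A$ is a service matrix for $c$, then for all arrival rates and all $a,b$,*
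$$\Phi(c)\le\big(2+8d\|A\|^2/K^2\big)\,\Phi^*.$$

*Proof.* Take an optimal plan, with loads $p$ and $x$. On each route, choose one of the first $K-1$ marks uniformly at random. Let $r_n$ be the rate of services whose chosen mark is at VM $n$. Each of these $K-1$ marks is an execution followed by a link traversal. Hence $(K-1)r_n$ is at most $p_n$, and also at most the total load on the links leaving $n$. There are at most $d$ such links, so
$$\Phi^*\ge(K-1)^2(a+b/d)\|r\|^2.\tag{2}$$

Now forward each service, unprocessed, along its route to the chosen mark. From there, serve it by the trip for $c$. The first phase has link loads at most $x$. The second has edge loads at most $y=Ar$.

A walk with at least one edge visits $n$ no more often than it traverses edges at $n$. The new processing loads therefore satisfy $p'_n\le\sum_{e\ni n}y_e$, which gives $\|p'\|^2\le2d\|y\|^2$. The new plan costs at most
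$$2b\|x\|^2+2(b+ad)\|A\|^2\|r\|^2.$$
Apply (2) and $K-1\ge K/2$. ∎

A trip for the chain $1,\dots,K$ meets every color. Running it forward and back $K$ times serves any permutation. Thus
$$A\text{ is a service matrix for one chain}\ \Longrightarrow\ 2KA\text{ is one for all chains}.\tag{3}$$

### B. Placement along a spanning tree

The next lemma is a variant of Sekanina's ordering of a tree [12].

**Lemma 3.** *Let a tree be partitioned into subtrees of diameter at most $\ell$, called cells, each with a designated center. The centers can be ordered so that the paths between consecutive centers have at most $4\ell+3$ edges each, and no edge lies on more than four of these paths.*

*Proof.* Make a depth-first tour, and give each cell its depth in the rooted tree of cells. Record an even cell when the tour first occupies it, and an odd cell when the tour last occupies it. Order the centers by these times.

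A step from an odd cell to an even one either ends at a record or starts at one. Changes of cell alternate in parity, so at most three occur between consecutive records. This gives the length bound.

The path between consecutive centers is contained in the intervening tour segment together with two paths inside cells, from the centers to the recorded positions. The tour uses each edge twice, and each path inside a cell is needed at most twice. ∎

**Theorem 1.** *If all degrees are at most $d$, there is a placement $c$, depending only on $G$ and $K$, with $\Phi(c)=O(d)\Phi^*$ for one chain and $\Phi(c)=O(dK^2)\Phi^*$ for any set of chains.*

*Proof.* Apply Lemma 3 to a spanning tree with one-vertex cells. Cut the order into groups of between $K$ and $2K-1$ VMs. Color the first $K$ VMs of each group $1,\dots,K$, and the rest arbitrarily.

A trip follows the connecting paths back to the start of its group and then forward. The resulting matrix has length and congestion $O(K)$. Use (1), (3) and Lemma 2. ∎

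**Remark 1.** For one chain, this placement has $\|p'\|^2\le2K^2\|r\|^2$ in the proof of Lemma 2. Hence $\Gamma=O(1+b/a)$ on every connected platform. For a single chain, large savings from re-placement therefore require links that are expensive relative to processors.

## IV. Static Placement on Regular Platforms

A spanning tree uses only about a $2/d$ fraction of the edges of a $d$-regular graph. This section shows how a static placement can use the others.

### A. One service chain

Put $\rho=1+\log_dK$.

**Theorem 2.** *If $G$ is $d$-regular with $d\ge3$, there is a placement $c$, depending only on $G$ and $K$, that has a service matrix for one chain with*
$$\|A\|^2=O\big(K^2\min\{d,\rho^2\}/d\big).\tag{4}$$
*Consequently, for one chain, all arrival rates and all $a,b$,*
$$\Phi(c)=O(\min\{d,\rho^2\})\,\Phi^*.$$
*The placement can be found in expected polynomial time.*

*Proof.* See Appendices B and C, which use the tools below. ∎

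Theorem 2 asserts that one installation serves every traffic pattern. Only the routing and the rates need to adapt.

### B. Districts, bundles and fans

The first tool is a thin structure for moving services over long distances.

**Lemma 4.** *Let $G$ be $d$-regular and $d\le m\le N$. The VMs can be partitioned into districts of between $m$ and $5m$ VMs with the following properties. Each district has a backbone, which is a walk of $O(m/d)$ edges. Each VM has a stem, which is a walk of at most two edges to the backbone of its district. All backbones and stems together use each edge $O(1)$ times.*

*Proof.* While some VM $z$ has at least $d/2$ neighbors that are not yet leaves, make them the leaves of a new cell, centered at a fresh copy of $z$.

Afterwards, every VM has at least $d/2$ neighbors that are leaves. Any $j$ non-leaves therefore have at least $j/2$ leaf neighbors. By Hall's theorem, the non-leaves can be attached to adjacent leaves, at most two per leaf. Each cell is now a tree of depth at most two, with between $d/2$ and $3d$ VMs. Stems are the paths to the centers, and each tree edge lies on at most three stems.

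Join the cells into one tree by edges of $G$. Each edge of $G$ is represented at most three times in this tree. Order the cells by Lemma 3 with $\ell=4$. Close a district as soon as it has at least $m$ VMs, and merge any remainder into the last district. A district has at most $10m/d$ cells, and its backbone joins their centers in order. ∎

Let $d_0$ be a sufficiently large absolute constant. If $d<d_0$ or $\rho>\sqrt d$, the construction of Theorem 1 already gives (4). In the rest of the proof of Theorem 2 we assume
$$d\ge d_0,\qquad\rho\le\sqrt d,\tag{5}$$
and set
$$J=\lceil300\rho\rceil,\quad L=8J,\quad M=(Kd)^2=d^{2\rho},\quad D=d/100,\quad\eta=1/500.$$

Let $\hat G$ be the bipartite graph with a left and a right copy of $\mathcal N$, and two copies of each edge of $G$. Walks in $\hat G$ project to walks in $G$.

For $1/d\le\delta\le1$, a *$\delta$-core* is a nonempty subgraph of $\hat G$ with left degrees at least $D$ and right degrees at least $\delta D$. A *$\delta$-bundle* is a family of
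$$w_\delta=\big\lceil\delta^{3/4}d/(1000L)\big\rceil$$
edge-disjoint paths in $\hat G$ between two left vertices, each with at most $L$ edges. To traverse a bundle is to follow a uniformly random one of its paths. By (5),
$$w_\delta L\le d/1000+L\le d/500.\tag{6}$$

For a left vertex $s$ of a core, let $\mu_s$ be the distribution of simple random walk in that core after $4J+1$ steps from $s$. Call a vertex $z$ *light* for $s$ if $\mu_s(z)\le\eta/M$. Call $s$ *spread* if its light vertices have total $\mu_s$-mass at least $\eta$.

**Lemma 5.** *Assume (5). Partition the left side of a $\delta$-core into classes of size at most $\delta D/10$. If no left vertex is spread, then the core contains a $\delta$-bundle whose ends lie in different classes.*

*Proof.* See Appendix A. ∎

A bundle lets two VMs host consecutive VNFs without overloading a link. A spread vertex $s$ offers a different device. Its *fan* is the walk of $4J+1$ steps from $s$, conditioned to end at a light vertex. A fan ends at any given VM with probability at most $1/M$, so under a random coloring it is likely to reach every color.

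When $N\ge1000K$, Algorithm 1 packs bundles and fans greedily. We call both *gadgets*. Bundles are viewed as the edges of a forest on $\mathcal N$. Let $w=w_1$ and $g=\min\{K,\lceil d/1000\rceil\}$.

> **Algorithm 1: Static placement for $N\ge1000K$**
>
> 1. Start with no gadgets. An edge of $G$ is *full* if the gadgets put total load at least $1/w$ on it. A VM is *open* if it has no fan and its tree has fewer than $g$ VMs.
> 2. Let $H$ consist of the copies of non-full edges whose left end is open.
> 3. If $H$ contains a 1-core, add the fan of a spread vertex of that core. If no vertex is spread, add a 1-bundle in the core between different trees. Return to Step 2.
> 4. When $H$ contains no 1-core, form blocks from the trees and color them as in Appendix C.

### C. Several service chains

**Theorem 3.** *If $G$ is $d$-regular with $d\ge3$, there is a placement $c$, depending only on $G$ and $K$, with $\Phi(c)=O(K^2)\Phi^*$ for any set of chains.*

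*Proof.* If $d>K$, then $\rho\le2$, and the claim follows from (3), (4) and Lemma 2.

Otherwise use Lemma 4 with $m=K$, and install every color in every district. A trip takes its own stem to the backbone. For each required color, it moves along the backbone, down the stem of a VM of that color, and back.

Its load is at most $K$ times the backbone plus three times all stems of the district. The backbone matrix has length $O(K^2/d)$ and congestion $O(K^2)$. The stem matrix has length and congestion $O(K)$. Thus $\|A\|^2=O(K^4/d)$, and Lemma 2 applies. ∎

## V. Worst-Case Platforms

**Theorem 4.** *For all $K\ge2$ and $d\ge3$:*

*(i) Some $d$-regular instance with one chain has $\Gamma=\Omega(\min\{d,\rho^2\})$.*

*If also $d\le K/1000$, then:*

*(ii) Some instances with degrees at most $d$ have $\Gamma=\Omega(d)$ with one chain, and $\Gamma=\Omega(dK^2)$ with two chains.*

*(iii) Some $d$-regular instance with two chains has $\Gamma=\Omega(K^2)$.*

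*Proof.* Take $a=1/d$ and $b=1$. Arrivals have total rate one, split equally among the chains. They are uniform on a regular subgraph with $n\ge K/2$ vertices and degree $d'\ge d/2$. In (i) and (iii) this subgraph is $G$.

Let each service make a simple random walk of $K-1$ steps in that subgraph, with every position marked. Lemma 1 gives
$$\Phi^*\le\frac{K^2}{dn}+\frac{K^2}{d'n}=O(K/d).\tag{7}$$
It remains to bound $\|x\|^2$ from below for plans that respect a coloring. Such a coloring must use every color.

*(i)* If $K<d^3$, then $\rho\le4$ and $\Gamma\ge1$ suffices. Otherwise put $\gamma=\lfloor\log_dK\rfloor$, so that $\gamma\ge\max\{3,\rho/2\}$. The Erdős–Sachs theorem [13] gives, for every even $N\ge d^\gamma$, a $d$-regular graph on $N$ vertices with girth at least $\gamma$. Take $N\in\{K,K+1\}$.

The graph can be made connected. Given edges $uv$ and $u'v'$ on cycles in different components, replace them by $uu'$ and $vv'$. This creates no cycle shorter than $\gamma$.

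For at least $K-3$ indices $k$, the colors $k$ and $k+1$ each occupy a single VM. At most one path with fewer than $\gamma/2$ edges joins these two VMs, and every walk that short contains it. So either half of the traffic between them uses one common link, or half of it travels at least $\gamma/2$ edges.

If the first alternative holds for half of these indices, then $\|x\|^2\ge(K-3)/8$, because the loads of different stages are nonnegative. Otherwise the total link load is at least $(K-3)\gamma/8$. There are $Nd$ links, so Cauchy–Schwarz gives $\|x\|^2=\Omega(K\gamma^2/d)$. Compare with (7).

*Two chains.* Call a set $S$ of colors *balanced* if $K/4\le|S|\le3K/4$. A chain *crosses* $S$ at each consecutive pair of VNFs with exactly one member in $S$.

At most $B=2\cdot2^{0.081K}$ sets are crossed fewer than $K/100$ times by the chain $1,\dots,K$. A uniformly random chain crosses a given balanced set that rarely with probability at most $B/\binom K{|S|}\le B2^{-K/4}$. Here $K\ge3000$, so $B^22^{-K/4}<1$. Hence there are two chains that together cross every balanced set at least $K/100$ times. We use these two.

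*(ii)* Take a connected circulant graph of degree $2\lfloor(d-1)/2\rfloor$ on $\lceil K/2\rceil$ vertices, which receives all arrivals. Attach a path of $\lfloor K/2\rfloor$ further vertices.

Since $N=K$, every service visits every VM and traverses the whole path. Thus $\|x\|^2=\Omega(K)$. With the two chains, $\Omega(K)$ path edges each cut off a balanced set of colors, and each of them carries load at least $K/200$. Thus $\|x\|^2=\Omega(K^3)$.

*(iii)* Take $j=\lceil K/(d+1)\rceil$ cliques on $d+1$ vertices. Delete one edge from each, and join the exposed vertices to form a ring of cliques. The graph is $d$-regular with $N\le K+d$, so at most $d$ colors are repeated.

The colors on any arc of $\lfloor j/2\rfloor$ cliques form a balanced set. At least $K/100-4d\ge0.006K$ of its crossings involve no repeated color. Each such crossing sends traffic of rate $1/2$ over the two ring edges that bound the arc. There are $j$ arcs, and each ring edge bounds two of them. Hence $\|x\|^2=\Omega(jK^2)=\Omega(K^3/d)$. ∎

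Theorems 1–4 establish Table I. To maximize the first entry over $d$, note that $d\ge\ln K$ gives $\rho\le1+\ln K/\ln\ln K$, while smaller $d$ gives a ratio $O(\ln K)$. The choice $d=\lceil\ln^2K\rceil$ attains the order of the former bound. Therefore, over regular platforms with one chain,
$$\sup\Gamma=\Theta\Big(\Big(\frac{\log K}{\log\log K}\Big)^2\Big)\qquad(K\to\infty).$$

**Remark 2.** The link traversal between consecutive VNFs, which the queues of [1] impose, is what makes these ratios independent of the prices. If a VM could return its output to its own input for free, then $\Phi^*$ would vanish as $a\to0$, while the static cost would not.

## VI. Conclusions

We determined the worst-case value of VNF re-placement for full-length chains, homogeneous price distributions and non-binding rate caps. For one chain on a regular platform, it is of order $(\log K/\log\log K)^2$, and a placement chosen without knowledge of the traffic meets this bound. Irregular degrees or a second chain can make re-placement worth a factor polynomial in $K$.

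The constants in Theorem 2 are very large, so it settles the growth rate and gives no useful numerical guarantee for short chains. We have not determined the three entries marked † when $d>K/1000$.

## Appendix

### A. Proof of Lemma 5

Let $P$ be the transition matrix of simple random walk in the core. Consider a walk from a fixed left vertex, and a fixed edge. The first step uses that edge with probability at most $1/D$. At a later step, parity fixes the direction of traversal. The walk must first enter a specified endpoint and then choose the edge, and these two choices are made on opposite sides. Hence
$$\Pr(\text{a given step after the first uses the edge})\le1/(\delta D^2).\tag{8}$$

*Step 1: a small entropy increment.* Write $\operatorname{Ent}$ for Shannon entropy in nats. For each left vertex $s$, at most $M/\eta$ vertices are not light. The light ones have mass less than $\eta$, and $\mu_s$ has at most $d^{4J+1}$ atoms. Conditioning on whether the endpoint is light gives
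$$\operatorname{Ent}(\mu_s)\le\ln2+\ln\frac M\eta+\eta(4J+1)\ln d\le\Big(3\rho+\frac J{100}\Big)\ln d\le\frac J{50}\ln d.$$

Run a walk $X_{-1},X_0,X_1,\dots$ from a left vertex $X_{-1}$ drawn with probability proportional to its degree. Let $h_j=\operatorname{Ent}(X_j\mid X_0)$. By the Markov property,
$$h_{4J}=\operatorname{Ent}(X_{4J}\mid X_0,X_{-1})\le\operatorname{Ent}(X_{4J}\mid X_{-1})\le\frac J{50}\ln d.$$
Since $h_0=0$, some $j\in\{0,4,\dots,4J-4\}$ has $h_{j+4}-h_j\le(\ln d)/50$.

Put $(u,s,t,v)=(X_0,X_1,X_3,X_4)$, and define the relative entropy
$$\kappa=\operatorname{KL}\big(P^j(v,\cdot)\,\big\|\,P^{j+4}(u,\cdot)\big).$$
The vertices $X_4$ and $X_0$ have the same distribution, so
$$\mathbb E\kappa=\mathbb E\big[\ln P^j(X_4,X_{j+4})-\ln P^{j+4}(X_0,X_{j+4})\big]=h_{j+4}-h_j\le\frac{\ln d}{50}.\tag{9}$$

*Step 2: small blocking sets.* For each pair $s,t$ of left vertices in different classes, choose any inclusion-maximal family of edge-disjoint $s$–$t$ paths with at most $L$ edges. Suppose that every family has fewer than $w_\delta$ paths.

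The edge set $F_{st}$ of the family then meets every $s$–$t$ walk with at most $L$ edges, and
$$|F_{st}|\le(w_\delta-1)L\le\delta^{3/4}D/10.$$
For $s,t$ in one class, put $F_{st}=\emptyset$. Let $\theta(z)$ be the probability that a fresh walk of $4J$ steps from $z$ uses an edge of $F_{st}$.

Given $s$ and $t$, reversibility shows that $u$ is a uniform neighbor of $s$, and $v$ is a uniform neighbor of $t$. Consider four events.

1. The vertices $s,t$ lie in one class. Since $X_2$ has degree at least $\delta D$, this has probability at most $1/10$.
2. The edge $su$ or $tv$ lies in $F_{st}$. This has probability at most $1/5$.
3. $\kappa>\frac15\ln d$. By (9), this has probability at most $1/10$.
4. $\theta(u)+\theta(v)\ge\frac12d^{-1/5}$.

For the last event, apply (8) to walks from $s$ and from $t$. By (5) and $\delta\ge1/d$,
$$\mathbb E[\theta(u)+\theta(v)]\le\frac{8J\,\delta^{3/4}D/10}{\delta D^2}\le80Jd^{-3/4}=O(d^{-1/4}).$$
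The event therefore has probability $O(d^{-1/20})$, which is at most $1/10$ for $d\ge d_0$. Fix an outcome in which none of the four events occurs.

*Step 3: a walk that avoids the blocking set.* The Bretagnolle–Huber inequality [14, Lemma 2.6] states that $\sum_z\min\{\mu(z),\nu(z)\}\ge\frac12e^{-\operatorname{KL}(\mu\|\nu)}$ for probability distributions $\mu,\nu$. Hence $P^j(v,\cdot)$ and $P^{j+4}(u,\cdot)$ overlap in mass at least $\frac12d^{-1/5}$.

Discarding the walks that use $F_{st}$ reduces this overlap by at most $\theta(u)+\theta(v)$, so some overlap remains. Some vertex is thus reached from $u$ in $j+4$ steps and from $v$ in $j$ steps, without using $F_{st}$.

Adding the edges $su$ and $vt$ gives an $s$–$t$ walk of $2j+6\le L$ edges that avoids $F_{st}$. This is a contradiction. ∎

The proof applies to arbitrary maximal families. A bundle can therefore be found by repeatedly deleting a shortest path, for each pair in turn.

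### B. Proof of Theorem 2 for $N<1000K$

Here $N<M$, so the light vertices have mass less than $\eta$, and no vertex of any core is spread.

Start with $U=\mathcal N$. While $\delta=|U|/N\ge1000/d$, perform a round as follows. Choose $\lceil|U|/10\rceil$ $\delta$-bundles that are edge-disjoint in $\hat G$ and have distinct ends in $U$. Then remove one end of each from $U$.

Such a choice is possible. Suppose that fewer than $|U|/10$ bundles have been chosen in the current round. By (6), the unused left vertices in $U$ retain at least $0.7d|U|$ edges that are unused in this round.

Among these edges, repeatedly delete left vertices of degree below $D$ and right vertices of degree below $\delta D$. This removes at most $D|U|+\delta DN=0.02d|U|$ edges, so a $\delta$-core remains. Since $\delta D/10\ge1$, Lemma 5 with one-vertex classes supplies the next bundle.

The total load of the bundles of one round, projected to $G$, has squared norm at most
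$$2|U|L/w_\delta\le2000\,\delta^{1/4}NL^2/d.$$
Each round multiplies $\delta$ by at most $0.9$. By the triangle inequality, the total load of all rounds has squared norm $O(NL^2/d)$.

At the end, $|U|<1000N/d$, and every VM is joined to $U$ through bundles. Apply Lemma 4 with $m=N$, and add the backbone and the stems of $U$. These have $O(N/d)$ edges in total and use each edge $O(1)$ times.

Traversing every bundle, these stems and the backbone twice gives a closed trip. It visits all VMs in a fixed cyclic order, and its load $y$ satisfies $\|y\|^2=O(NL^2/d)$.

Color $K$ distinct VMs $1,\dots,K$ in this order, and the others arbitrarily. Two laps from any VM serve the chain. Hence $A=2y\mathbf1^{\mathsf T}$ is a service matrix, and
$$\|A\|^2=4N\|y\|^2=O(K^2\rho^2/d).$$
All steps take polynomial time. ∎

### C. Proof of Theorem 2 for $N\ge1000K$

We first serve some VMs directly. We then show that the traffic of all other VMs can be moved to these at a comparable cost.

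*Step 1: the packing.* The trees of open VMs have at most $g-1\le D/10$ vertices, so Lemma 5 justifies Step 3 of Algorithm 1. The algorithm stops after at most $N-1$ bundles and $N$ fans. Every tree has fewer than $2g$ VMs. Call a tree *large* if it has at least $g$.

By (5), (6) and (8), the load of a fan on an edge of $\hat G$ is at most
$$\eta^{-1}(1/D+4J/D^2)\le10^5/d\le500L/d\le1/w.$$
So every gadget has at most $L$ steps and puts load at most $2/w$ on each edge of $G$. Gadgets avoid full edges. Hence
$$\text{the total gadget load on each edge is at most }3/w=O(L/d).\tag{10}$$

Root each tree. A bundle is *owned* by its child end, and a fan by its start. Each VM owns at most two gadgets.

*Step 2: circuits.* We form closed trips, called *circuits*, and give each a set of *clients*.

If $g=K$, each large tree yields a circuit that traverses its bundles twice. Its clients are the VMs of the tree.

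If $g<K$, then $d/1000\le g<K$. Apply Lemma 4 with $m=1000K$. Call a district *rich* if at least $4K$ of its VMs lie in large trees. Any $j$ rich districts meet at least $2Kj/g\ge j\lceil K/g\rceil$ large trees. By Hall's theorem, each rich district can be assigned $\lceil K/g\rceil$ large trees that meet it, with no tree assigned twice.

The circuit of a rich district runs along the backbone and back. For each assigned tree, it makes one detour down a stem, around that tree, and back. Its clients are all VMs of the district.

In both cases, a circuit has $O(K)$ clients and $O(K)$ bundles. Different circuits have disjoint clients and disjoint trees. Each circuit visits at least $K$ VMs of its trees in a fixed cyclic order. Choose $K$ of them as its *block*.

*Step 3: the coloring.* Color each block in cyclic order by a uniformly random cyclic shift of $1,\dots,K$. Treat every other VM as a one-vertex block with a uniformly random color. All these choices are independent.

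For a fan at $s$, let $Y_{sk}$ be the probability that it ends at color $k$, given the coloring. A block contains each color at most once. So $Y_{sk}$ is a sum of independent variables in $[0,1/M]$, and its mean is $1/K$. The Chernoff bound gives
$$\Pr\big(Y_{sk}<1/(2K)\big)\le e^{-M/(8K)}=e^{-Kd^2/8}.$$

A fan has at most $d^L$ possible endpoints, and a VM is a possible endpoint of at most $d^L$ fans. Each of these bad events therefore shares a block with at most $K^2d^{2L}=(Kd)^{O(1)}$ others.

The Lovász local lemma says that events of probability at most $q$, each sharing variables with at most $\Delta$ others, can all be avoided if $eq(\Delta+1)\le1$. This holds for $d\ge d_0$. Fix a coloring $c$ with $Y_{sk}\ge1/(2K)$ for every fan and every color.

The Moser–Tardos algorithm [15] finds such a coloring in expected polynomial time. Cores, bundles, the distributions $\mu_s$ and the assignments above are also computable in polynomial time.

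*Step 4: VMs served directly.* A client joins its circuit, by its stem if necessary, and makes two laps. This serves the chain. Split the matrix of these trips into two parts. By (10), the bundle part has length $O(KL)$ and congestion $O(KL/d)$. The backbone and stem part occurs only when $d<1000K$. It has length $O(K/d)$ and congestion $O(K)$.

A fan owner that is not a client proceeds as follows. For $k=1,\dots,K$, it follows its fan conditioned to end at color $k$, and returns along the same walk. The total load is at most $4K$ times the load of the fan. These trips have length $O(KL)$ and congestion $O(KL/d)$.

Let $A_1$ hold the loads of all these trips, with zero columns at the remaining VMs. By (1),
$$\|A_1\|=O(KL/\sqrt d).$$

*Step 5: moving the remaining traffic.* Each remaining VM $s$ makes one random move, of one of three kinds. For each kind, we bound the total mass that any VM receives when every such $s$ sends one unit.

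(a) *The VM $s$ lies in a large tree.* Then $g<K$ and its district is not rich. Move by stems and backbone to a uniformly random VM of the district. Each VM receives at most $4K/m=0.004$. The length is $O(K/d)$ and the congestion is $O(K)$.

(b) *The VM $s$ is open and has at least $d/2$ full edges.* Let $\sigma_s$ be the expected number of visits to $s$, summed over all gadgets. A visit accounts for at most two traversals of edges at $s$, so $\sigma_s\ge d/(4w)$.

Select a gadget, one of its walks, and one visit of that walk to $s$. A triple whose walk has probability $\pi$ in its gadget is selected with probability $\pi/\sigma_s$. Follow the walk from that visit to the owner of the gadget.

Summed over all $s$, this walk is selected with mass at most $4w(L+1)\pi/d\le\pi/50$, by (6). Each VM owns at most two gadgets, so it receives at most $0.04$. The length is at most $L$, and the congestion is $O(L/d)$ by (10).

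(c) *The VM $s$ is open and has fewer than $d/2$ full edges.* The final graph $H$ has no 1-core. Its vertices can therefore be deleted one at a time, each having fewer than $D$ neighbors left when it is deleted.

The left copy of $s$ has degree more than $d/2$ in $H$, so at least $d/4$ of its neighbors are deleted before it. Move to a uniformly random one of these. A right vertex can be chosen only by the fewer than $D$ neighbors deleted after it. It thus receives at most $4D/d=0.04$. The length is one and the congestion is at most $8/d$.

Let $A_2$ hold the loads of these moves. By (1), $\|A_2\|=O(KL/\sqrt d)$. Let column $s$ of a matrix $W$ be the distribution of the destination of the move from $s$. Both matrices have zero columns at the directly served VMs. The column sums of $W$ are at most one, and its row sums are at most $0.084$. Hence $\|W\|\le1/2$.

*Step 6: the service matrix.* From any VM, make independent moves until a directly served VM is reached, and then take the trip of that VM. The series $\sum_jW^j$ converges, so the expected number of moves is finite. The load matrix of the resulting trips is
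$$A=(A_1+A_2)\sum_{j\ge0}W^j.$$
It is a service matrix for $c$, and
$$\|A\|\le2(\|A_1\|+\|A_2\|)=O(K\rho/\sqrt d).$$
This proves (4). Lemma 2 gives the cost bound. ∎
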